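# How Long Does a Directional Graph Network Take to Cross a Graph?

Claude

*Autonomous unpublished manuscript*

*Chebyshev speed from eigenvector gradients*

## Abstract

Directional graph networks pass messages along the gradient of a Laplacian eigenvector in order to connect distant parts of a graph. We ask how many steps this takes. Consider the walk that moves downhill and chooses each edge in proportion to the gradient on it. We prove that, from every node of every unweighted $n$-node graph, it leaves the positive side of an eigenvector with eigenvalue $\lambda$ in $O(\lambda^{-1/2}\log n)$ expected steps. Diffusion needs order $\lambda^{-1}$ steps from the worst node. The result follows from a Chebyshev tail bound, valid also for weighted graphs, and its leading constant is optimal even for shortest paths. A single directional layer with fixed coefficients realizes a lazy version of the walk.

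The proportional weights are essential. Every other power of the gradient loses a power of $\lambda$ on some weighted graph, and steepest descent can take $\Omega(n)$ steps on expanders of maximum degree four. Finally, directional smoothing satisfies a Buser-type inequality on each side of the eigenvector, with a sharp logarithmic loss and no curvature assumption.

## 1 Introduction

A graph neural network (GNN) that averages over neighbours moves information by diffusion. If the graph has a small Laplacian eigenvalue $\lambda$, some nodes need about $1/\lambda$ layers to receive a substantial signal from the other side of the graph. The cause may be a long path or a narrow bottleneck. The second case is a standard example of over-squashing [2, 18].

Beaini, Passaro, Létourneau, Hamilton, Corso and Liò [3] introduced directional graph networks (DGNs) partly to address this. A DGN weights the message on each edge by the gradient of a low-frequency eigenvector, and uses these weights to form a directional average and a directional derivative. The analysis in [3] concerns the effect of one steepest step on the diffusion distance. It does not say how many steps, or how many layers, are needed to get across.

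There is reason to doubt that the number is small. The eigenvector equation forces the eigenvector to drop only by a factor $1-\lambda$ along the steepest edge, and eigenvectors can have exponentially small entries. Moreover, steepest descent on a grounded eigenvector, proposed by Steinerberger [17] for finding short paths, can make arbitrarily long detours [20].

We show that the weights used by DGNs nevertheless cross every graph at the Chebyshev rate. This rate is familiar from spectral bounds on the diameter [1, 6] and from accelerated polynomial filters, which use signed coefficients and a three-term recurrence. Here it is attained by a Markov chain with nonnegative weights and no memory. We also show that the guarantee singles out these weights among all powers of the gradient. In particular, it is lost under the argmax hardening suggested as future work in [3].

## 2 Theoretical development

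### 2.1 Intuitive overview

The following continuous picture is motivation only. Follow a thin tube of gradient lines of an eigenfunction $\phi>0$ downhill. Let $f$ be the flux through the tube and let $r=|\nabla\phi|/\phi$. Per unit length, $\log\phi$ falls by $r$. The eigenvalue equation creates flux, so $\log f$ rises by $\lambda/r$. Hence $\log(f/\phi)$ rises by
$$r+\lambda/r\ \ge\ 2\sqrt\lambda ,$$
whatever the slope. Exponential growth of $f/\phi$ must eventually be paid for with volume, so a typical tube cannot be much longer than $\lambda^{-1/2}$ times the logarithm of the volume.

On a graph, tubes split and merge, and one edge can carry an arbitrarily large relative drop. Our proof divides the volume below each node among the edges that enter it, in a way that survives both effects.

### 2.2 Overview of the theoretical contributions

**Crossing at Chebyshev speed.** Theorem 2.1 bounds the length of the gradient walk from every starting node. Theorem 2.2 shows that its leading constant is optimal.

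**Necessity of proportional weights.** Theorems 2.3 and 2.4 show that softening or hardening the weights destroys the bound.

**Bottlenecks after directional smoothing.** Theorem 2.5 gives the sharp order of the conductance produced by the directional average.

**Depth of a DGN.** Corollary 3.1 converts the walk into a layer, including when the sign of the eigenvector is unknown.

### 2.3 Potentials and the gradient walk

Let $G=(V,E)$ be finite and connected, without loops, with symmetric weights $w_{uv}$ that are positive exactly on the edges. Write
$$d_u=\sum_v w_{uv},\qquad \operatorname{vol}(S)=\sum_{u\in S}d_u,\qquad W_{uv}=\frac{w_{uv}}{d_u},\qquad L=I-W .$$
Thus $W$ is the mean aggregator. The eigenvalues of $L$ are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and an eigenvector for $\lambda_1$ is called a Fiedler vector. Logarithms are natural.

**Definition 1 (Potential).** Let $\lambda>0$. A function $\phi:V\to\mathbb R$ is a *$\lambda$-potential* if $\Omega=\{\phi>0\}$ is nonempty and $L\phi\ge\lambda\phi$ on $\Omega$. Its field is $F_{uv}=w_{uv}(\phi_v-\phi_u)$.

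Every eigenvector of $L$ with eigenvalue at least $\lambda$ is a $\lambda$-potential, regardless of sign or multiplicity. An eigenvector of the combinatorial Laplacian with eigenvalue $\mu>0$ is a $(\mu/\max_u d_u)$-potential.

Put $o(u)=\sum_v w_{uv}(\phi_u-\phi_v)_+$ and $i(u)=\sum_v w_{uv}(\phi_v-\phi_u)_+$. These are the outflow and inflow of the downhill flow. The definition says that
$$o(u)-i(u)\ \ge\ \lambda d_u\phi_u>0\qquad(u\in\Omega).\tag{1}$$

**Definition 2 (Gradient walk).** From $u\in\Omega$, the *gradient walk* moves to $v$ with probability $w_{uv}(\phi_u-\phi_v)_+/o(u)$. Its *crossing time* $\tau$ is the first time it lies outside $\Omega$.

### 2.4 Crossing at Chebyshev speed

Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cosh x)=\cosh kx$. For $0<\lambda<1$ and $u\in\Omega$, set
$$\beta=\operatorname{arccosh}\frac1{1-\lambda}\ \ge\ \sqrt{2\lambda},\qquad N_u=\frac{\operatorname{vol}(\Omega)}{d_u}.$$
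The inequality follows from $e^{\lambda}\le\cosh\beta\le e^{\beta^2/2}$. In an unweighted graph on $n$ nodes, $N_u\le n^2$.

Our main result is proved in Appendix A.1.

**Theorem 2.1 (Chebyshev bound for the gradient walk).** *Let $\phi$ be a $\lambda$-potential with $0<\lambda\le1/4$. For every $u\in\Omega$ and every integer $k\ge0$,*
$$\mathbb P_u(\tau>k+1)\ \le\ \frac{\sqrt{N_u}}{T_k\!\left(\frac1{1-\lambda}\right)} .$$
*Consequently,*
$$\mathbb E_u\tau\ \le\ 2+\frac{\log N_u+4}{2\beta}\ \le\ 2+\frac{\log N_u+4}{2\sqrt{2\lambda}} .$$

For larger eigenvalues, apply the theorem with $\lambda=1/4$. The bound does not involve the value $\phi_u$, so it applies where the eigenvector is exponentially small.

No rule for moving along edges has a better leading constant in these parameters. The proof is in Appendix A.2.

**Theorem 2.2 (Optimality).** *For each $\lambda_*\in(0,1/4)$ there is a sequence of unweighted graphs with simple $\lambda_1\to\lambda_*$, Fiedler vectors $\phi$, and nodes $u\in\Omega$ with $N_u\to\infty$, such that*
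$$\operatorname{dist}(u,V\setminus\Omega)=(1+o(1))\,\frac{\log N_u}{2\beta},$$
*where $\beta$ is evaluated at $\lambda_1$.*

### 2.5 Softening and hardening the field

One might expect that a stronger preference for steep edges would make the walk faster. For $p\ge0$, define the *$p$-walk* to move from $u$ to a strictly lower neighbour $v$ with probability proportional to $w_{uv}(\phi_u-\phi_v)^p$. The case $p=0$ uses only the orientation of the field, and $p=1$ is the gradient walk. The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 2.3 (Only the first power attains the rate).** *For every $p\ge0$ there are $c,C>0$ with the following property. For every $0<\lambda\le1/8$, there is a weighted graph with simple $\lambda_1=\lambda$ and $\operatorname{vol}(V)/\min_v d_v\le\lambda^{-C}$ on which the $p$-walk of the Fiedler vector, from some node, has expected crossing time at least*
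$$c\,\lambda^{-(1+|p-1|)/2}.$$

On these graphs Theorem 2.1 gives $O(\lambda^{-1/2}\log(1/\lambda))$ for the gradient walk. Every $p\ne1$ therefore loses a power of $\lambda$.

The limit $p\to\infty$ is steepest descent, which is the gradient step of [3, Definition 3] applied to $-\phi$. For this rule the loss is exponential.

**Theorem 2.4 (Steepest descent is slow on expanders).** *There are $c>0$ and arbitrarily large unweighted graphs of maximum degree four, with simple $\lambda_1\ge c$, on which steepest descent on the Fiedler vector from some node stays in $\Omega$ for at least $c|V|$ steps. During these steps the lowest neighbour is unique, and the path remains at distance two from $\{\phi=0\}$.*

The gradient walk on the same graphs has expected crossing time $O(\log|V|)$ from every node.

### 2.6 Bottlenecks after directional smoothing

The directional average of [3] is the reversible walk with edge weights $|F_{uv}|$. For nonempty $S\subseteq\Omega$, define
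$$\operatorname{cond}_F(S)=\frac{\sum_{u\in S,\,v\notin S}|F_{uv}|}{\sum_{u\in S,\,v\in V}|F_{uv}|},\qquad N_S=\frac{\operatorname{vol}(S)}{\min_{u\in S}d_u}.$$
With the original weights, the conductance of $\Omega$ can be of order $\lambda$, as it is for two equal cliques joined by an edge. The directional weights replace $\lambda$ by nearly its square root. The proof is in Appendix A.5.

**Theorem 2.5 (Directional Buser inequality).** *For every $\lambda$-potential and every nonempty $S\subseteq\Omega$,*
$$\operatorname{cond}_F(S)\ \ge\ \left(1+2\sqrt{\frac{\log(1+N_S)}{\lambda}}\right)^{-1}.$$
*This is sharp up to an absolute constant for Fiedler vectors of weighted paths with $\lambda_1\to0$ and $N_\Omega\to\infty$.*

The restriction to one side is necessary. On a long rectangular grid, the Fiedler vector of the combinatorial Laplacian is constant on columns, so the directional weights disconnect the rows from one another.

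## 3 Implementation

Let $\hat F_{uv}=F_{uv}/\sum_z|F_{uz}|$. The aggregators of [3], without their numerical regularizer, are
$$(B_{av}x)_u=\sum_v|\hat F_{uv}|\,x_v,\qquad (B_{dx}x)_u=\sum_v\hat F_{uv}(x_v-x_u).$$
A node whose row of $F$ vanishes neither sends nor receives directional messages. At such a node we set $(B_{av}x)_u=x_u$ and $(B_{dx}x)_u=0$.

Define the two upwind combinations
$$Q^{\downarrow}=\tfrac12(I+B_{av}-B_{dx}),\qquad Q^{\uparrow}=\tfrac12(I+B_{av}+B_{dx}).$$
At a node with a nonzero row, expanding gives
$$(Q^{\downarrow}x)_u=x_u+\sum_v\frac{w_{uv}(\phi_u-\phi_v)_+}{o(u)+i(u)}\,(x_v-x_u).\tag{2}$$
So $Q^\downarrow$ is stochastic. On $\Omega$ it takes a step of the gradient walk with probability $o/(o+i)$, which exceeds $1/2$ by (1), and otherwise stays put.

To remove the sign ambiguity of $\phi$, the networks in [3] use $|B_{dx}x|$. The corresponding layer is
$$\mathcal U(x)=\tfrac12\big(x+B_{av}x+|B_{dx}x|\big)=\max(Q^\downarrow x,\,Q^\uparrow x),$$
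with the maximum taken entrywise. It is monotone, nonexpansive in the maximum norm, and unchanged by $\phi\mapsto-\phi$. The following is proved in Appendix A.6.

**Corollary 3.1 (Depth needed to cross).** *Let $\phi$ be an eigenvector of $L$ with eigenvalue $0<\lambda\le1/4$, and let $\chi$ be the indicator of $\{\phi\le0\}$. For every $u\in\Omega$ and every integer $t\ge0$,*
$$\mathcal U^t(\chi)_u\ \ge\ \big((Q^\downarrow)^t\chi\big)_u\ \ge\ 1-5\sqrt{N_u}\;e^{-t\sqrt\lambda/2}.$$
*In contrast, $(W^t\chi)_u\le\lambda t$ at every node $u$ that maximizes $\phi$.*

Thus $O(\lambda^{-1/2}\log(N_u/\varepsilon))$ directional layers deliver all but $\varepsilon$ of the signal, for $\varepsilon\le1/2$, without amplifying it. The same layer $\mathcal U$ does this in both directions.

## 4 Results and discussion

### 4.1 Comparison to the literature

**Distances and polynomial filters.** Alon and Milman [1] bounded the diameter by order $\lambda_1^{-1/2}\log n$ for regular graphs. Chung, Faber and Manteuffel [6] gave the Chebyshev form. These results assert that a short path exists. Theorem 2.1 shows that most gradient paths, from every node, satisfy a bound of this form. For GNNs, Bianchi [4] contrasts the quadratic cost of positive diffusion with Chebyshev filtering. Corollary 3.1 obtains accelerated crossing while keeping positivity.

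**Diffusion near nodal sets.** Cheng, Rachh and Steinerberger [5] proved lower bounds on the time diffusion takes to reach the set where an eigenvector is small. The last assertion of Corollary 3.1 is a version of their argument and is included for comparison.

**Spectral paths.** Steinerberger [17] asked for upper bounds on the length of steepest-descent paths of a grounded eigenvector, and for effective variants of the method. Yancey and Yancey [20] showed that these paths can exceed the distance by any factor, and found a variant based on an $\ell^\infty$ problem in place of the eigenvector. Their counterexamples have growing degrees and long unbranched paths, hence small eigenvalues. Theorem 2.4 shows that, for Fiedler vectors, neither bounded degree nor a constant spectral gap helps.

Theorem 2.1 also gives a positive result for Steinerberger's own eigenvector. Suppose it has eigenvalue $\mu$ and the maximum degree is $\Delta$. Choosing edges proportionally then reaches the grounded node in $O(\sqrt{\Delta/\mu}\,\log n)$ expected steps.

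**Flow paths.** Sampling a path from an acyclic flow is classical [14, Chapter 3]. For electrical flows, the mean path length has been bounded through expansion and mixing time [10, 13], and on average over adjacent terminals [16, 9]. Those paths start at the source of the flow. Our walk may start at a node that carries an exponentially small share of the flow, and we bound its whole tail. Virág [19] uses flow decompositions to show that a fast reversible walk requires large volume, which is related in spirit to our volume accounting.

**Bottlenecks.** Buser's inequality for graphs holds under curvature assumptions [11], and curvature has been used to guide rewiring [18]. Learned edge weights offer another remedy [21]. Theorem 2.5 concerns fixed, explicit weights on an arbitrary graph. Its proof combines two standard devices: cutting a potential flow along level sets, and a logarithmic test function as in Moser's estimate [15].

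### 4.2 Scope of the results

The crossing bounds concern the total influence of one side of an eigenvector on a node of the other side. They do not bound the influence between a prescribed pair of nodes, and they do not say that gradient paths are nearly geodesic in each individual graph. Corollary 3.1 exhibits a layer with fixed coefficients and makes no claim that training finds it.

## 5 Conclusion

Following an eigenvector gradient proportionally crosses a graph as fast as the eigenvalue and the volume can guarantee, including the leading constant. The two DGN aggregators combine into a lazy version of this walk. The linear dependence of their weights on the gradient is essential, since no other power gives the same guarantee and the steepest rule can be exponentially slower.

## A Appendix: Mathematical proofs

Throughout, $\theta=1-\lambda$.

### A.1 Proof of Theorem 2.1 (Chebyshev bound for the gradient walk)

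Define
$$s_k=\frac{\sinh k\beta}{\sqrt\theta\,\sinh\beta},\qquad a_k=s_k^2,\qquad \eta(y)=\frac1{1-y}-\theta>0\quad(0\le y<1).$$
Use the identity $\sinh^2A+\sinh^2B-2\sinh A\sinh B\cosh(A-B)=\sinh^2(A-B)$ together with $\cosh\beta=1/\theta$. It gives
$$\theta(a_{k-1}+a_k)=1+2s_{k-1}s_k\qquad(k\ge1).\tag{3}$$

**Lemma A.1 (Tangent line).** *For each $k\ge1$ there is $\kappa\in(1,2]$ such that $\ell(y)=2\kappa y-\kappa^2(y-\lambda)$ is positive on $[0,\infty)$ and*
$$\frac{a_k\,y^2}{1+a_{k-1}\eta(y)}\ \le\ \ell(y)\qquad(0\le y<1).$$

*Proof.* Put $\psi(y)=1+a_{k-1}\eta(y)$ and $y_0=1-s_{k-1}/s_k\in(0,1]$. By (3),
$$\psi(y)-a_k(y-\lambda)=\frac{a_{k-1}}{1-y}+a_k(1-y)-2s_{k-1}s_k .$$
The right side is a square divided by $1-y$, and we obtain
$$\frac{\psi(y)}{a_k}=y-\lambda+\frac{(y-y_0)^2}{1-y}.\tag{4}$$
Setting $y=0$ shows $y_0^2>\lambda$. Since $\lambda\le1/4$, it follows that $y_0>2\lambda$.

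Take $\kappa=y_0/(y_0-\lambda)\in(1,2]$. For $y\ge0$,
$$\ell(y)=\kappa(2-\kappa)y+\kappa^2\lambda\ \ge\ \kappa^2\lambda\ \ge\ \frac{\kappa^2\lambda^2}{y_0^2}=(\kappa-1)^2>0 .$$
Also,
$$\ell(y)(y-\lambda)=y^2-\big(y-\kappa(y-\lambda)\big)^2=y^2-(\kappa-1)^2(y-y_0)^2 .$$
Multiplying (4) by $\ell(y)$ now gives, for $0\le y<1$,
$$\frac{\ell(y)\psi(y)}{a_k}-y^2=(y-y_0)^2\left(\frac{\ell(y)}{1-y}-(\kappa-1)^2\right)\ge0.\qquad\square$$

**Step 1: the inequality at a node.** For $v\in\Omega$ and a strictly lower neighbour $z$, let $y_{vz}=1-\phi_z/\phi_v$. Write $v\to z$ if in addition $z\in\Omega$, which is equivalent to $y_{vz}<1$. These arcs form an acyclic directed graph on $\Omega$. Define
$$R(v)=\sum_{z:\,\phi_z<\phi_v}w_{vz}y_{vz},\qquad J(v)=\sum_{z:\,\phi_z<\phi_v}w_{vz}(y_{vz}-\lambda),$$
$$h_{xv}=w_{xv}\,\eta(y_{xv})\quad\text{for }x\to v,\qquad H(v)=\sum_{x\to v}h_{xv}.$$
The sums $R$ and $J$ include neighbours outside $\Omega$.

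The potential inequality at $v$ reads $\sum_zw_{vz}(\phi_z/\phi_v-\theta)\le0$. Higher neighbours contribute $H(v)$, lower neighbours contribute $-J(v)$, and neighbours at the same level contribute a nonnegative amount. Together with (1), this gives
$$0\le H(v)\le J(v),\qquad R(v)=o(v)/\phi_v\ge\lambda d_v.\tag{5}$$

Let $q_k(v)=\mathbb P_v(\tau>k)$. Then $q_0=1$ on $\Omega$, and
$$R(v)\,q_k(v)=\sum_{v\to z}w_{vz}y_{vz}\,q_{k-1}(z)\qquad(k\ge1).\tag{6}$$

**Step 2: sharing the volume.** Let $m(v)=\sum_{v\to z}w_{vz}$. In increasing order of $\phi$, define
$$\sigma(v)=m(v)+\sum_{v\to z}\frac{h_{vz}}{H(z)}\,\sigma(z).\tag{7}$$
Consider the auxiliary chain that moves from $z$ up to $v$ with probability $h_{vz}/H(z)$, and stops at nodes with no incoming arc. It visits each node at most once. Expanding (7) over directed paths therefore gives
$$\sigma(v)=\sum_{x\in\Omega}\gamma(x,v)\,m(x),$$
where $\gamma(x,v)\le1$ is the probability that the auxiliary chain started at $x$ visits $v$. Hence
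$$\sigma(u)-m(u)\le\sum_{x:\,0<\phi_x<\phi_u}m(x).$$
The right side is the total weight of a set of distinct edges with both ends in $\Omega\setminus\{u\}$. Thus
$$2\big(\sigma(u)-m(u)\big)\le\operatorname{vol}(\Omega)-d_u.\tag{8}$$

**Step 3: a long walk needs a large share.** We claim that
$$\sigma(v)\ \ge\ a_k\,J(v)\,q_k(v)^2\qquad(v\in\Omega,\ k\ge0).\tag{9}$$
For $k=0$ this holds because $a_0=0$. Suppose it holds for $k-1$, and take $\psi$, $\kappa$ and $\ell$ from Lemma A.1. Using (7), $J\ge H$ and $q_{k-1}\le1$, we get
$$\sigma(v)\ \ge\ \sum_{v\to z}w_{vz}\,\psi(y_{vz})\,q_{k-1}(z)^2 .$$
Apply Cauchy–Schwarz to (6), and then the lemma:
$$
\begin{aligned}
a_kR(v)^2q_k(v)^2&\le\sigma(v)\sum_{v\to z}w_{vz}\frac{a_k\,y_{vz}^2}{\psi(y_{vz})}\\
&\le\sigma(v)\sum_{z:\,\phi_z<\phi_v}w_{vz}\,\ell(y_{vz})
=\sigma(v)\big(2\kappa R(v)-\kappa^2J(v)\big).
\end{aligned}
$$
Positivity of $\ell$ allowed us to add the edges leaving $\Omega$. Multiply by $J(v)\ge0$ and use $J(2\kappa R-\kappa^2J)\le R^2$. Dividing by $R(v)^2>0$ proves (9).

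**Step 4: the first move.** We have $\eta(y)\ge\lambda+y+y^2\ge(1+2\sqrt\lambda)y$. Combine (8), (7) and (9) with $J\ge H$. Then apply Cauchy–Schwarz to (6) and use (5):
$$
\begin{aligned}
\operatorname{vol}(\Omega)-d_u&\ge2a_k\sum_{u\to z}w_{uz}\,\eta(y_{uz})\,q_k(z)^2\\
&\ge2a_k(1+2\sqrt\lambda)\,R(u)\,q_{k+1}(u)^2\\
&\ge2\lambda a_k(1+2\sqrt\lambda)\,d_u\,q_{k+1}(u)^2 .
\end{aligned}
$$
Since $\sinh^2\beta=\lambda(1+\theta)/\theta^2$,
$$2\lambda a_k=\frac{2\theta}{1+\theta}\sinh^2k\beta\ \ge\ \theta\sinh^2k\beta .$$
Moreover, $\theta(1+2\sqrt\lambda)\ge(1-\lambda)(1+4\lambda)\ge1$. Therefore
$$N_u\ \ge\ 1+q_{k+1}(u)^2\sinh^2k\beta\ \ge\ q_{k+1}(u)^2\cosh^2k\beta .$$
This is the tail bound. Finally,
$$\mathbb E_u\tau=1+\sum_{k\ge0}q_{k+1}(u)\le2+\int_0^\infty\min\{1,\,2\sqrt{N_u}\,e^{-\beta x}\}\,dx=2+\frac{\log(2\sqrt{N_u})+1}{\beta},$$
and $2\log2+2<4$. $\square$

### A.2 Proof of Theorem 2.2 (Optimality)

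All our examples use the following *reflection*. Take a connected graph with a nonempty proper set $Z$ of nodes, no two adjacent, whose complement is connected. By Perron–Frobenius [12], the principal submatrix of $L$ on the complement has a simple lowest eigenvalue $\lambda>0$, and this is its only eigenvalue with a positive eigenvector. Glue two copies of the graph along $Z$. Extend that eigenvector by zero on $Z$ and by its negative on the second copy. The result is an eigenvector $\phi$ of the doubled graph with eigenvalue $\lambda$.

If the doubled graph is a path, $\phi$ changes sign exactly once. The Sturm oscillation theorem [8] says that the eigenvalues of a weighted path are simple and that the eigenvector of $\lambda_j$ has exactly $j$ sign changes. In that case, therefore, $\lambda=\lambda_1$.

Let $\cosh\beta_*=1/(1-\lambda_*)$ with $\beta_*>0$, and put $b=e^{\beta_*}$. Take layers $V_{-K},\dots,V_K$ of sizes $n_j=\lceil Kb^{K-|j|}\rceil$, and join consecutive layers completely. Functions summing to zero on each layer are eigenvectors of $L$ with eigenvalue $1$. On functions constant on layers, $L$ acts as the Laplacian of a symmetric weighted path, whose reflected eigenvalue is less than $1$ for $K\ge2$. So $\lambda_1$ is simple and $\Omega=V_1\cup\dots\cup V_K$.

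Let $g=b^j$ on $V_j$ for $j\ge1$, and $g=0$ elsewhere. On $V_j$ with $1\le j<K$,
$$\frac{Wg}{g}\le\frac{n_{j-1}b^{-1}+n_{j+1}b}{n_{j-1}+n_{j+1}}=\frac{2b}{b^2+1}+O(1/K)=1-\lambda_*+O(1/K).$$
On $V_K$ the ratio is $1/b\le1-\lambda_*$. The Perron root of $W$ restricted to $\Omega$ is at most the largest of these ratios. Hence $\liminf\lambda_1\ge\lambda_*$.

A node $u\in V_K$ has distance $K$ from $V\setminus\Omega$, and $\log N_u=2\beta_*K+O(\log K)$. Since $\mathbb E_u\tau\ge K$, Theorem 2.1 applied with $\min(\lambda_1,1/4)$ forces $\limsup\lambda_1\le\lambda_*$. Thus $\beta\to\beta_*$, and the result follows. $\square$

### A.3 Proof of Theorem 2.3 (Only the first power attains the rate)

**The graph.** Put $\alpha=(1+|p-1|)/2$ and $K=\lceil\lambda^{-\alpha}\rceil+1$. Let $\rho\in(0,1)$ solve $\rho+\rho^{-1}=2+\lambda$. Then $(1-\rho)^2=\lambda\rho$, so $\rho\ge1/2$ and $1-\rho\ge\sqrt{\lambda/2}$. Set
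$$\delta=\begin{cases}2\lambda,&p\ge1,\\1/2,&p<1,\end{cases}\qquad \omega=\frac{3\lambda}{\delta-\lambda}.$$
Thus $\omega=3$ in the first case, and $6\lambda\le\omega\le8\lambda$ in the second. Build a tree and a positive function on it as follows.

- Take a path $v_0,\dots,v_K$ with unit weights and $\phi(v_j)=\rho^j$.
- For $1\le j<K$, attach to $v_j$ a leaf with edge weight $\omega$ and value $(1-\delta)\rho^j$.
- Attach to $v_0$ a leaf with edge weight $1/\lambda$ and value $1$.

Let $e(u)=\sum_vw_{uv}(\phi_v/\phi_u-\theta)$. For $1\le j<K$ we have $e(v_j)=3\lambda-\omega(\delta-\lambda)=0$. Also $e(v_0)=\rho+\lambda>0$. Every other node has a single neighbour, which is at least as high, so $e>0$ there.

Add a node $z$ with $\phi_z=0$. Join it to each $u$ with $e(u)>0$ by an edge of weight $e(u)/\theta$. Now $L\phi=\lambda\phi$ on the tree. Reflect across $Z=\{z\}$. All degrees are at least $\lambda$ and the volume is $O(K+1/\lambda)$, which gives the volume bound.

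**The eigenvector is the Fiedler vector.** After the row and column of $z$ are deleted, the lowest eigenvalue of $L$ is $\lambda$, with multiplicity two. Cauchy interlacing gives $\lambda_1=\lambda$.

Let $f$ be any eigenvector for $\lambda$. The vector $(L-\lambda)\phi_+$ is nonzero exactly at $z$, and it is orthogonal to $f$ in the degree-weighted inner product. So $f_z=0$, and $f$ is a multiple of $\phi$ on each half. The equation at $z$ forces the two multiples to agree. Hence $\lambda_1$ is simple.

**The walk.** At $v_j$ with $1\le j<K$, the only lower neighbours are $v_{j+1}$ and the leaf. The odds of choosing the leaf are
$$\frac{\omega\,\delta^p}{(1-\rho)^p}\le C_p\lambda^\alpha$$
in both cases. Starting from $v_1$, the $p$-walk therefore follows the path to $v_K$ with probability at least
$$(1+C_p\lambda^\alpha)^{-(K-1)}\ge e^{-2C_p}.$$
This takes $K-1\ge\lambda^{-\alpha}$ steps. $\square$

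### A.4 Proof of Theorem 2.4 (Steepest descent is slow on expanders)

**The graph.** Write $\mathcal E(f)=\sum_{\{u,v\}\in E}(f_u-f_v)^2$. There are arbitrarily large cubic expanders [7]. That is, there are 3-regular graphs $X$ on $n$ nodes such that
$$\sum_{v\in X}(f_v-\bar f)^2\le C_0\,\mathcal E_X(f)\tag{10}$$
for all $f$, where $\bar f$ is the mean on $X$ and $C_0$ is absolute.

Fix a small $\varepsilon\le1/100$, to be specified below, and let $K=\lfloor\varepsilon n\rfloor$ with $n$ large. Choose distinct nodes $v_0$ and $x_{j,i}$ in $X$, for $1\le j\le K$ and $i\in\{1,2\}$. Attach a new path $v_0,v_1,\dots,v_K$. For each $(j,i)$, add a path
$$v_j,\quad r_{j,i},\quad z_{j,i},\quad x_{j,i}$$
with two new interior nodes. Reflect across $Z=\{z_{j,i}\}$, and call the second expander $X'$. The resulting graph has $\Theta(n)$ nodes and maximum degree four. Let $(\lambda,\phi)$ be the reflected eigenpair. Using the indicator of $X$ as a test function gives $\lambda\le(2K+1)/(3n)\le\varepsilon$.

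**The spectrum.** Every node is within distance three of $X\cup X'$. Apply Cauchy–Schwarz along one such path for each node. Since degrees are bounded, this gives an absolute $C_1$ with
$$\sum_vd_vf_v^2\le C_1\Big(\sum_{v\in X\cup X'}f_v^2+\mathcal E(f)\Big).\tag{11}$$
Functions with mean zero on both $X$ and $X'$ form a subspace of codimension two. On it, (10) and (11) bound the Rayleigh quotient below by $c_2=1/(C_1(C_0+1))$. So $\lambda_2\ge c_2$. Choose $\varepsilon<c_2$. Then $\lambda=\lambda_1$, and this eigenvalue is simple.

Each $x_{j,i}$ has a neighbour in $Z$, so $\sum_{j,i}\phi(x_{j,i})^2\le\mathcal E(\phi)$. Let $\bar\phi$ be the mean of $\phi$ on $X$. Sum the inequality $\bar\phi^2\le2(\phi_x-\bar\phi)^2+2\phi_x^2$ over these $2K$ nodes to obtain $K\bar\phi^2\le(C_0+1)\mathcal E(\phi)$. Hence
$$\sum_{v\in X}\phi_v^2\le(C_0+1)(1+n/K)\,\mathcal E(\phi).$$
By symmetry and (11), $\lambda_1$ is bounded below independently of $n$.

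**The descent.** Write $t_j=\phi(v_j)>0$. The equation at $r_{j,i}$ gives $\phi(r_{j,i})=t_j/(2\theta)>t_j/2$. Since $\theta\ge0.99$, the equations on the path give
$$t_{K-1}=(3\theta-\theta^{-1})\,t_K\ge1.9\,t_K,$$
$$t_{j-1}+t_{j+1}=(4\theta-\theta^{-1})\,t_j\ge2.9\,t_j\qquad(1\le j<K).$$
By backward induction, $t_{j-1}/t_j\ge2.9-1/1.9>2$ for $1\le j<K$. So for $1\le j\le K-2$, the unique lowest neighbour of $v_j$ is $v_{j+1}$. Steepest descent from $v_1$ thus visits $v_1,\dots,v_{K-1}$, all of which are at distance two from $Z$. $\square$

### A.5 Proof of Theorem 2.5 (Directional Buser inequality)

**The bound.** Let
$$\Phi=\sum_{u\in S,\,v\notin S}w_{uv}(\phi_u-\phi_v)_+,\qquad M=\sum_{u\in S}d_u\phi_u,\qquad \bar\phi=\frac{M}{\operatorname{vol}(S)}.$$
Summing (1) over $S$ gives $\lambda M\le\Phi$. Below, $\sum'$ runs over edges $uv$ inside $S$ with $\phi_u>\phi_v$.

For $t>0$, the set $S_t=S\cap\{\phi<t\}$ has outflow at least its inflow, by (1). All downhill flow leaving $S_t$ also leaves $S$. Therefore
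$${\sum}'\,|F_{uv}|\,\mathbf 1\{\phi_v<t\le\phi_u\}\le\Phi .$$
Integrate against $dt/(t+\bar\phi)$ over $(0,\max_S\phi]$. Since $\max_S\phi\le N_S\bar\phi$,
$${\sum}'\,|F_{uv}|\log\frac{\phi_u+\bar\phi}{\phi_v+\bar\phi}\le\Phi\log(1+N_S).$$
The logarithmic mean is at most the arithmetic mean, so
$${\sum}'\frac{|F_{uv}|}{\log\frac{\phi_u+\bar\phi}{\phi_v+\bar\phi}}\le{\sum}'w_{uv}\Big(\frac{\phi_u+\phi_v}2+\bar\phi\Big)\le M\le\frac\Phi\lambda .$$
Cauchy–Schwarz gives
$${\sum}'|F_{uv}|\le\Phi\sqrt{\log(1+N_S)/\lambda}.$$
The numerator of $\operatorname{cond}_F(S)$ is at least $\Phi$, and its denominator is the numerator plus $2\sum'|F_{uv}|$. This proves the bound.

**Sharpness.** Let $K\ge2$, let $(\log K)/K\le\delta\le1/2$, and put $b=1/(1-\delta)$. On the path $0,\dots,K+1$, give the edge $\{j-1,j\}$ the weight $w_j=b^{K-j}$ for $j\le K$, and set $w_{K+1}=8K$. Reflect across $0$. As explained in A.2, the reflected eigenvector is the Fiedler vector.

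The flows $f_j=w_j(\phi_j-\phi_{j-1})$ satisfy $f_j=\lambda\sum_{i\ge j}d_i\phi_i$, so they are positive and decreasing. For $j\le K$ we have $\sum_{i\le j}1/w_i=(1-b^{-j})/(\delta w_j)$. Since $b^{-K}\le1/2$, it follows that
$$\phi_j\le\frac{f_1}{\delta w_j}\quad(j\le K),\qquad \phi_K\ge\frac{f_K}{2\delta}.$$
From $f_K\ge8K\lambda\phi_K$ we get $\lambda\le\delta/(4K)$. For $j<K$ we have $d_j\le2w_j$, so
$$f_j-f_{j+1}\le\frac{2\lambda f_1}{\delta}\le\frac{f_1}{2K}.$$
Thus $f_j\ge f_1/2$ for all $j\le K$, and $\operatorname{cond}_F(\Omega)\le1/K$.

In the other direction, $\phi_{K+1}=\phi_K/\theta\le2f_1/\delta$, and therefore
$$f_1=\lambda\sum_{j\ge1}d_j\phi_j\le\lambda\,(2K+9K+16K)\,\frac{f_1}{\delta}.$$
Hence $\lambda\ge\delta/(27K)$. Finally, $N_\Omega\le2Kb^K+16K$ and $b\le e^{2\delta}$, so $\log(1+N_\Omega)=O(\delta K)$. Thus
$$\sqrt{\log(1+N_\Omega)/\lambda}=O(K),$$
which matches $\operatorname{cond}_F(\Omega)\le1/K$. As $K\to\infty$, we have $\lambda\to0$ and $N_\Omega\ge K+1\to\infty$. $\square$

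### A.6 Proof of Corollary 3.1 (Depth needed to cross)

The first inequality follows by induction from $\mathcal U(x)\ge Q^\downarrow x$ and the nonnegativity of $Q^\downarrow$.

By (2), the quantity $1-((Q^\downarrow)^t\chi)_u$ is the probability that the chain $Q^\downarrow$ started at $u$ is in $\Omega$ at time $t$. This chain never returns to $\Omega$ after leaving. Until it leaves, generate it from a gradient walk and independent uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$. At time $s$, advance along the walk if $\xi_s\le o/(o+i)$ at the current node.

Let $Y=\#\{s\le t:\xi_s\le1/2\}$. This variable is binomial and independent of the walk. If the chain is in $\Omega$ at time $t$, it has made at least $Y$ moves, so $\tau>Y$.

Put $\zeta=\sqrt{2\lambda}\le2^{-1/2}$. Theorem 2.1 gives $\mathbb P_u(\tau>j)\le2\sqrt{N_u}\,e^{-\zeta(j-1)}$ for $j\ge1$, and this also holds trivially for $j=0$. Hence
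$$\mathbb P_u(\tau>Y)\le2e^\zeta\sqrt{N_u}\Big(\frac{1+e^{-\zeta}}2\Big)^t\le5\sqrt{N_u}\,e^{-t(\zeta/2-\zeta^2/8)}\le5\sqrt{N_u}\,e^{-t\sqrt\lambda/2}.$$

Finally, if $u$ maximizes $\phi$, then $\phi\le\phi_u(1-\chi)$ everywhere. Applying $W^t$ and evaluating at $u$ gives $(1-\lambda)^t\le1-(W^t\chi)_u$. Therefore $(W^t\chi)_u\le\lambda t$. $\square$
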